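# The Occupancy Information Ratio without a Density Oracle: An Exact Trade-off between Samples and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The occupancy information ratio (OIR) of Suttle, Koppel and Liu divides the average cost of a policy by a constant plus the entropy of its state occupancy measure. Their global convergence guarantees use exact gradients or an oracle for that measure. We determine what is achievable from samples alone.

Consider Markov decision processes with $N$ states and a policy class with a fixed number $k$ of parameters whose occupancy measures form a convex set. Suppose that the mixing time, cost range and policy Lipschitz constant are bounded by a large enough constant, and that the denominator is bounded away from zero. With $N^x$ samples, $0<x<1$, the optimal high-probability approximation factor as $N\to\infty$ is exactly

$$\frac{k+1}{1+kx}.$$

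Without convexity it is exactly $1/x$. The lower bounds hold against a generative model, and the upper bounds use one trajectory. In the convex case, every factor above $k+1$ is attainable with polylogarithmically many samples, while every factor below $k+1$ requires polynomially many. Assuming lossy functions exist, no polynomial-time algorithm beats $k+1$ even when it is given a circuit that simulates the dynamics.

## 1 Introduction

A main attraction of policy search in reinforcement learning (RL) is that a small policy class can be optimized in a very large environment. If the policies mix quickly and depend smoothly on a few parameters, their average costs can be compared with a number of samples that is independent of the number of states. It is less clear whether this remains true for objectives that also reward exploration.

Suttle, Koppel and Liu [1] introduced the occupancy information ratio as an exploration-aware objective suited to policy search. Although nonconvex, it is a quasiconvex function of the occupancy measure. When the policy class has a convex set of occupancy measures and is suitably regular, this *hidden quasiconcavity* gives convergence of gradient descent to a global optimum at rate $O(1/t)$. That rate assumes exact gradients, and the accompanying actor-critic analysis assumes an oracle that returns the occupancy measure of any policy. This raises the following question:

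> *How close to the optimal OIR can a learner get when it has far fewer samples than there are states?*

The natural approach is to estimate the entropy of each policy and choose the best estimated ratio. With $N^x$ samples, an entropy can in general be located only in an interval whose endpoints differ by a factor of about $1/x$ [8, 9]. This suggests that the answer is $1/x$.

We show that $1/x$ is correct for general policy classes, but that hidden quasiconcavity permits a strictly better factor. It lets the learner hedge among entropies that it cannot estimate, and the value of hedging is determined by the number of parameters.

Our results concern a fixed number $k$ of parameters and the regularity conditions of Assumption 1: bounded mixing time, cost range and policy Lipschitz constant, and a denominator bounded away from zero. The lower bounds need the common bound $B$ on these quantities to be at least $\max\{4,2\sqrt k\}$. Our contributions are as follows.

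- We prove that no learner with $N^x$ generative-model samples guarantees, with high probability, a factor below $(k+1)/(1+kx)$ over convex occupancy sets (Theorem 2). The hard instances satisfy the assumptions of the convergence rate in [1]. On them, exact gradient descent reaches any fixed factor above one in a number of steps independent of $N$ (Proposition 1).
- We match this bound with an algorithm that follows a single trajectory (Theorem 1). It knows neither the map from parameters to occupancy measures nor a model class containing those measures.
- We show that the optimal factor becomes $1/x$ when convexity is dropped. Together, these results measure the statistical value of hidden quasiconcavity exactly (Theorem 3).
- Assuming lossy functions exist, we show that $k+1$ is also a computational barrier when the dynamics are supplied as a circuit (Theorem 4).

Equivalently, a factor $\alpha\in(1,k+1)$ has sample exponent $(k+1-\alpha)/(k\alpha)$ with convexity and $1/\alpha$ without it. For one parameter and $\alpha=3/2$, these exponents are $1/3$ and $2/3$.

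Section 2 states the model and Section 3 reviews earlier work. Section 4 develops the tools, Section 5 gives the algorithm, and Section 6 proves the main results.

## 2 Problem Formulation

We first recall the objective, then specify the instances and the learner.

### 2.1 Occupancy Information Ratio

**Markov Decision Processes.** Let $(\mathcal S,\mathcal A,p,c)$ be a finite average-cost Markov decision process (MDP). Write $N=|\mathcal S|$ and $L=\log N$, with natural logarithms. Let $\mathcal D(X)$ denote the set of distributions on a finite set $X$.

The policy class is $\{\pi_\theta\}_{\theta\in\Theta}$, where $\Theta$ is a compact convex subset of the unit ball of $\mathbb R^k$. Policy $\pi_\theta$ has transition matrix $P_\theta$, stationary distribution $d_\theta$, state-action occupancy measure $\lambda_\theta(s,a)=d_\theta(s)\pi_\theta(a|s)$, and average cost $J(\theta)=\langle c,\lambda_\theta\rangle$.

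**Objective.** For $\kappa\ge0$, define

$$\rho(\theta)=\frac{J(\theta)}{\kappa+H(d_\theta)},\qquad \rho^*=\min_{\theta\in\Theta}\rho(\theta),$$

where $H$ is Shannon entropy.

**Assumption 1.** For an integer $B\ge2$, the following hold for all $\theta,\theta'\in\Theta$.

1. $\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1\le B\|\theta-\theta'\|_2$ for every $s$.
2. $P_\theta$ is ergodic, and $\|(\mu-\mu')P_\theta^B\|_1\le\frac12\|\mu-\mu'\|_1$ for all $\mu,\mu'\in\mathcal D(\mathcal S)$.
3. $1\le c(s,a)\le B$ for every $(s,a)$.
4. $\kappa+H(d_\theta)\ge1/B$.

**Assumption 2.** The set $\lambda(\Theta)=\{\lambda_\theta:\theta\in\Theta\}$ is convex.

Assumption 2 is the convexity condition behind hidden quasiconcavity in [1]. Our upper bound does not require the occupancy map to be differentiable or invertible.

### 2.2 Learning from Samples

**Access Models.** The learner knows everything except $p$, and must output some $\hat\theta\in\Theta$. With a *generative model*, it adaptively selects pairs $(s,a)$ and receives independent draws from $p(\cdot|s,a)$. With a *single trajectory*, it chooses only the actions and cannot reset the state. Each transition counts as one sample.

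**Attainable Factors.** Fix $k$, $B$, $\kappa$ and $x\in(0,1)$. A factor $\alpha$ is *attainable at exponent $x$* over a class of instances if there are learners using at most $N^x$ samples for which

$$\Pr\big(\rho(\hat\theta)\le\alpha\rho^*\big)\to1\qquad\text{as }N\to\infty,$$

uniformly over the $N$-state instances of the class.

Throughout, $k$ and $B$ are fixed and $N$ is sufficiently large. Implicit constants may depend on $k$ and $B$. We write

$$\varphi_k(r)=r+\frac{1-r}{k+1}=\frac{1+kr}{k+1}.$$

## 3 Related Work

**Hidden Convexity.** The analysis in [1] extends that of Zhang et al. [2] from concave utilities to a ratio, using the perspective transformation of fractional programming [14]. Fatkhullin, He and Hu [3] analyze hidden convex problems with unbiased stochastic gradients. We use the same perspective coordinates as [1], but to hedge against uncertainty about the objective.

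**Maximum Entropy Exploration.** With constant costs, minimizing the OIR is the problem of maximizing occupancy entropy studied by Hazan et al. [4]. Tiapkin et al. [5] give additive guarantees for episodic tabular MDPs, with sample bounds at least linear in $N$. Wolf, Fatkhullin and He [7] treat constrained exploration with parameterized policies and obtain bounds polynomial in the inverse accuracy at fixed dimension. Barakat et al. [6] replace dependence on $N$ by the dimension of a given function class containing the occupancy measures. Our lower bound shows that, for entropy objectives, a small policy class cannot substitute for such a function class.

**Entropy Estimation.** Estimating entropy to constant additive error takes $\Theta(N/\log N)$ samples [10, 11]. The closest work to ours concerns multiplicative error. Batu et al. [8] estimate sufficiently large entropies within a factor $\gamma$ in either direction from about $N^{1/\gamma^2}$ samples, and P. Valiant [9] proves that this exponent is optimal.

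Lemmas 3 and 4 below are versions of these known results. The first follows the heavy/light decomposition of [8]. The second uses moment matching and Poisson mixtures, as in [9, 11]. We prove the forms that we need. They account for the factor $1/x$; the factor $(k+1)/(1+kx)$ and the algorithm attaining it are, to our knowledge, new.

**Convex Geometry and Testing.** Every convex body in $\mathbb R^k$ contains a point at which every nonnegative concave function is at least $1/(k+1)$ of its maximum. This follows from the classical Minkowski–Radon theorem and has a proof through Helly's theorem [12]. Lemma 5 extends that argument to functions known up to a multiplicative factor. Our test functions adapt the minimum-distance idea of Yatracos [13], with tests built from known policies in place of unknown distributions.

**Computational Hardness.** Comparing the entropies of distributions sampled by circuits is complete for statistical zero knowledge [16]. Our computational bound needs a large multiplicative entropy gap, which we take from the lossy functions of Peikert and Waters [15].

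## 4 Elements of Sample-Based OIR Optimization

This section develops three ingredients. First, a few known test functions reveal which policies are mixtures of others. Second, samples determine entropy up to a specific factor. Third, this remaining uncertainty can be hedged in $k$ dimensions.

### 4.1 Recognizing Mixtures of Policies

Define

$$\Delta(\theta,\theta')=\sum_s d_\theta(s)\,\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1 .$$

We begin with a standard perturbation bound.

**Lemma 1.** Under Assumption 1,

$$\|\lambda_\theta-\lambda_{\theta'}\|_1\le3B\,\Delta(\theta,\theta')\le3B^2\|\theta-\theta'\|_2 .$$

If Assumption 2 also holds, $\lambda(\Theta)$ has affine dimension at most $k$.

*Proof.* Write $\Delta=\Delta(\theta,\theta')$. Stationarity gives $\|d_\theta-d_\theta P_{\theta'}\|_1=\|d_\theta(P_\theta-P_{\theta'})\|_1\le\Delta$. Telescoping over $B$ steps and applying the mixing condition,

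$$\|d_\theta-d_{\theta'}\|_1\le\|d_\theta-d_\theta P_{\theta'}^B\|_1+\|(d_\theta-d_{\theta'})P_{\theta'}^B\|_1\le B\Delta+\tfrac12\|d_\theta-d_{\theta'}\|_1 .$$

Hence $\|\lambda_\theta-\lambda_{\theta'}\|_1\le\Delta+\|d_\theta-d_{\theta'}\|_1\le3B\Delta$. The second inequality follows from the Lipschitz condition on the policies.

A Lipschitz image of a subset of $\mathbb R^k$ has Hausdorff dimension at most $k$. A convex set of affine dimension greater than $k$ contains a $(k+1)$-dimensional simplex, so it cannot be such an image. ∎

Set $\delta=L^{-2}$ and fix a $\delta/(3B^2)$-net $G\subseteq\Theta$ with $|G|=O(L^{2k})$. Let $[\theta]\in G$ be a nearest point to $\theta$. By Lemma 1,

$$\|\lambda_\theta-\lambda_{[\theta]}\|_1\le\delta. \tag{1}$$

For $u,v\in G$, put $\sigma_{uv}(s,a)=\operatorname{sign}\big(\pi_u(a|s)-\pi_v(a|s)\big)$ and

$$f_{uv}(s,a)=\sigma_{uv}(s,a)-\sum_{a'}\pi_v(a'|s)\,\sigma_{uv}(s,a').$$

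These functions are known to the learner and satisfy $|f_{uv}|\le2$. Collect their expectations in the linear map $\Phi(\lambda)=(\langle\lambda,f_{uv}\rangle)_{u,v\in G}$.

**Lemma 2.** Under Assumption 1, for all $\theta,\theta'\in\Theta$,

$$\|\lambda_\theta-\lambda_{\theta'}\|_1\le3B\|\Phi(\lambda_\theta)-\Phi(\lambda_{\theta'})\|_\infty+14B\delta .$$

*Proof.* Let $u=[\theta]$ and $v=[\theta']$. By construction, $\langle\lambda_v,f_{uv}\rangle=0$ and $\langle\lambda_u,f_{uv}\rangle=\Delta(u,v)$. Lemma 1 and (1) give

$$\|\lambda_u-\lambda_v\|_1\le3B\langle\lambda_u-\lambda_v,f_{uv}\rangle\le3B\big(\|\Phi(\lambda_\theta)-\Phi(\lambda_{\theta'})\|_\infty+4\delta\big).$$

Replacing $u,v$ by $\theta,\theta'$ on the left adds at most $2\delta$. ∎

Thus polylogarithmically many bounded expectations control distances within $\lambda(\Theta)$, although no member of $\lambda(\Theta)$ has been learned.

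### 4.2 What Samples Reveal about Entropy

We use the continuity bound [17, Theorem 17.3.3]: for distributions on $N\ge2$ points,

$$\|d-d'\|_1\le t\le\tfrac12\quad\Longrightarrow\quad|H(d)-H(d')|\le t\log(N/t). \tag{2}$$

In particular, an $\ell_1$ error of $O(\delta)$ changes entropy by $O(1/L)$.

For $n\in[1,N]$, define the truncated entropy and its resolution by

$$H_n(d)=\sum_s d(s)\log\frac1{\max\{d(s),1/n\}},\qquad r=\frac{\kappa+\log n}{\kappa+L}. \tag{3}$$

**Lemma 3.** If $\kappa+H(d)\ge1/B$, then

$$\Big(r-\frac{B+\log L}{L}\Big)\big(\kappa+H(d)\big)\le\kappa+H_n(d)\le\kappa+H(d).$$

*Proof.* The upper bound is immediate. Let $\beta$ be the total mass of the states with $d(s)<1/n$, and let $E$ be the contribution of the other states to $H(d)$. Then

$$H_n(d)=E+\beta\log n,\qquad H(d)\le E+\beta L+\beta\log(1/\beta).$$

Since $r\le1$ and $r(\kappa+L)=\kappa+\log n$,

$$r\big(\kappa+H(d)\big)\le\kappa+H_n(d)+r\beta\log(1/\beta).$$

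Now $\beta\log(1/\beta)\le\beta\log L+1/L$. Moreover, $r\beta\le(\kappa+H_n(d))/L\le(\kappa+H(d))/L$ and $1\le B(\kappa+H(d))$. The last term of the display is therefore at most $(\kappa+H(d))(\log L+B)/L$. ∎

The next lemma shows that this resolution cannot be improved.

**Lemma 4.** Fix $x\in(0,1)$, $\varepsilon\in(0,(1-x)/2)$ and an integer $K\ge2$. Let $n=\lceil N^x\rceil$ and let $M\in[N/(2K),N]$ be an integer. There are random distributions $\mu_{\rm hi},\mu_{\rm lo}$ with full support on $M$ points such that:

1. With probability $1-o(1)$, we have $H(\mu_{\rm hi})\ge(1-\varepsilon)L$ and $xL/2\le H(\mu_{\rm lo})\le(x+2\varepsilon)L$.
2. The laws of $n$ conditionally independent draws from $\mu_{\rm hi}$ and from $\mu_{\rm lo}$ have total variation distance $o(1)$.

*Proof.* We give the points independent random weights. In one case almost all the mass lies on very small weights, and in the other case none of it does. The two weight distributions share enough moments to make the samples indistinguishable.

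*Construction.* Let $\ell=\lceil1/\varepsilon\rceil$, and set

$$t_0=2n/M,\qquad t_j=N^{-\varepsilon}L^j\quad(1\le j\le\ell+1),\qquad t_*=t_{\ell+1}.$$

For large $N$, we have $t_0\le N^{-\varepsilon}$ and $t_*\le1$. Lagrange interpolation gives $f(t_0)=\sum_{j=1}^{\ell+1}b_jf(t_j)$ for every polynomial $f$ of degree at most $\ell$, where

$$b_j=\prod_{1\le i\le\ell+1,\ i\ne j}\frac{t_i-t_0}{t_i-t_j}.$$

Factors with $i>j$ have absolute value at most $2$, and those with $i<j$ have absolute value at most $1/(L-1)$. Thus $b_j=O(1/L)$ for $j\ge2$. As $\sum_jb_j=1$, we obtain

$$Z:=\sum_j\max\{b_j,0\}=1+\sum_j\max\{-b_j,0\}=1+O(1/L).$$

Define probability measures on $\{t_0,\dots,t_{\ell+1}\}$ by $\nu_{\rm hi}(t_0)=1/Z$, $\nu_{\rm lo}(t_0)=0$, and

$$\nu_{\rm hi}(t_j)=\frac{\max\{-b_j,0\}}Z,\qquad\nu_{\rm lo}(t_j)=\frac{\max\{b_j,0\}}Z\qquad(j\ge1).$$

Their moments agree through order $\ell$.

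For either measure $\nu$, let $U$ equal $t_j$ with probability $t_0\nu(t_j)/t_j$ for $0\le j\le\ell+1$, and equal zero otherwise. These probabilities sum to at most one. For $i\ge1$,

$$\mathbb EU^i=t_0\sum_j\nu(t_j)t_j^{i-1}\le t_0t_*^{i-1}. \tag{4}$$

Hence the two versions of $U$ have equal moments through order $\ell+1$. Take independent copies $U_1,\dots,U_M$, let $T=\sum_sU_s$, and set $\tilde\mu(s)=U_s/T$. If $T=0$, take $\tilde\mu$ uniform.

*Entropies.* In both cases $T$ has mean $2n$ and variance at most $2n$, so $T/(2n)\to1$ in probability.

In the high case, let $T_0$ be the sum of the weights equal to $t_0$. It has mean $2n/Z$ and variance at most $2n$. With probability $1-o(1)$, therefore,

$$H(\tilde\mu)\ge(T_0/T)\log(T/t_0)=(1-o(1))L .$$

In the low case, all positive weights lie in $[N^{-\varepsilon},1]$. Hence $\log T\le H(\tilde\mu)\le\log T+\varepsilon L$ when $T>0$, and $\log T=xL+O(1)$ with probability $1-o(1)$.

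*Indistinguishability.* Given the weights, draw independent counts $X_s\sim\operatorname{Poisson}(U_s)$. Expand $e^{-U}U^j/j!$ in powers of $U$ and sum over $j$. By moment matching and (4), the $\ell_1$ distance between the two laws of one count is at most

$$\sum_{i\ge\ell+2}\frac{2^i}{i!}\,t_0t_*^{i-1}\le e^2t_0t_*^{\ell+1}.$$

The counts are unconditionally independent, so the distance between the two count vectors is at most $2e^2nt_*^{\ell+1}=o(1)$.

List each point $s$ exactly $X_s$ times, in uniformly random order. Given the weights and its length, this list consists of independent draws from $\tilde\mu$. Its length is $\operatorname{Poisson}(T)$, which is at least $n$ with probability $1-o(1)$. Keeping the first $n$ entries proves part 2 for $\tilde\mu$.

*Full support.* Finally, let $\mu=(1-1/L)\tilde\mu+(1/L)\operatorname{Unif}$. Then $H(\tilde\mu)\le H(\mu)\le H(\tilde\mu)+2$. Draws from $\mu$ can be simulated from draws from $\tilde\mu$, so both parts follow. ∎

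### 4.3 Hedging in $k$ Dimensions

We use Helly's theorem in the following form [12]: a family of compact convex sets in $\mathbb R^k$ has a common point if every subfamily of at most $k+1$ sets has one.

**Lemma 5.** Let $\{y_v\}_{v\in G}$ lie in an affine space of dimension at most $k$, and let $r\in[0,1]$. Let $\mathcal Q$ be a nonempty family of positive functions on $G$ with

$$q'(v)\ge r\,q(v)\qquad\text{for all }q,q'\in\mathcal Q,\ v\in G.$$

There is a single point $y$ such that, for every $q\in\mathcal Q$, some $\omega\in\mathcal D(G)$ satisfies

$$\sum_v\omega_vy_v=y,\qquad\sum_v\omega_vq(v)\ge\varphi_k(r)\max_vq(v).$$

*Proof.* For $q\in\mathcal Q$, define the compact convex set

$$C_q=\Big\{\sum_v\omega_vy_v:\ \omega\in\mathcal D(G),\ \sum_v\omega_vq(v)\ge\varphi_k(r)\max q\Big\}.$$

By Helly's theorem, it suffices to find a common point of $C_{q_0},\dots,C_{q_k}$ for arbitrary $q_0,\dots,q_k\in\mathcal Q$, with repetitions allowed.

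Let $v_i$ maximize $q_i$, and write $V_i=q_i(v_i)$. The hypothesis gives

$$\frac{q_j(v_i)}{V_j}\ge A_{ij}:=(1-r)\mathbf 1\{i=j\}+r\,\frac{V_i}{V_j}.$$

For every distribution $\psi$ on $\{0,\dots,k\}$, two applications of Cauchy–Schwarz yield

$$\psi^\top A\psi=(1-r)\sum_i\psi_i^2+r\Big(\sum_i\psi_iV_i\Big)\Big(\sum_j\frac{\psi_j}{V_j}\Big)\ge\frac{1-r}{k+1}+r .$$

In the matrix game $A$, the maximizing row player can therefore earn $\varphi_k(r)$ against any column strategy by copying it. By the minimax theorem, some row strategy $\omega$ has $\sum_i\omega_iA_{ij}\ge\varphi_k(r)$ for every $j$. The point $\sum_i\omega_iy_{v_i}$ lies in every $C_{q_j}$. ∎

## 5 Algorithm

The algorithm keeps every candidate for the denominator $\kappa+H(d_u)$ that agrees with the truncated entropy estimates and is approximately concave along the observed mixtures. It then chooses the policy with the best worst-case performance ratio.

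Set $\gamma=L^{-1/2}$, $m=\lceil nL^8\rceil$ and $\tau=B\lceil5L\rceil$, and let $r$ be as in (3).

**Algorithm 1: Hedged OIR Search**

**Input:** truncation level $n\in[1,N]$.

1. For each $u\in G$ in turn, repeat $m$ times: follow $\pi_u$ for $\tau$ steps, then take one more step and record its state-action pair. Let $\hat\lambda_u$ be the empirical distribution of these records, with state marginal $\hat d_u$.
2. Compute $\hat J(u)=\langle c,\hat\lambda_u\rangle$, $\hat\Phi_u=\Phi(\hat\lambda_u)$ and $\hat g(u)=\kappa+H_n(\hat d_u)$.
3. Define the mixtures that resemble $u$:
$$W_u=\Big\{w\in\mathcal D(G):\Big\|\hat\Phi_u-\sum_vw_v\hat\Phi_v\Big\|_\infty\le4\delta\Big\}.$$
4. Let $\mathcal P$ be the set of $g\in\mathbb R^G$ satisfying, for every $u\in G$,
$$1/B\le g(u)\le\kappa+L, \tag{5}$$
$$(r-\gamma)g(u)\le\hat g(u)\le(1+\gamma)g(u), \tag{6}$$
$$g(u)\ge(1-\gamma)\sum_vw_vg(v)\quad\text{for all }w\in W_u. \tag{7}$$
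5. If $\mathcal P$ is empty, return any point of $G$. Otherwise return
$$\hat\theta\in\arg\max_{u\in G}\ \min_{g\in\mathcal P,\ v\in G}\ \frac{g(u)/\hat J(u)}{g(v)/\hat J(v)}.$$

**Remark 1.** Each $W_u$ is a polytope containing the point mass at $u$. Linear programming duality replaces (7) by polynomially many variables and constraints in $|G|$. Step 5 then consists of $|G|^2$ linear-fractional programs of size $\operatorname{poly}(L)$. Given the net and the ability to evaluate $\pi$ and $c$, the remaining work is $n\cdot\operatorname{poly}(|\mathcal A|,L)$ operations.

## 6 Theoretical Results

We first analyze Algorithm 1, then prove the lower bound and combine the two. We finish with the case of known dynamics.

### 6.1 Upper Bound from a Single Trajectory

**Lemma 6.** Under Assumption 1, with probability at least $1-1/N$, every $u\in G$ satisfies

$$|\hat J(u)-J(u)|\le\delta,\qquad\|\hat\Phi_u-\Phi(\lambda_u)\|_\infty\le\delta,\qquad|\hat g(u)-\kappa-H_n(d_u)|\le3\delta. \tag{8}$$

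*Proof.* Conditional on earlier records, a record for $u$ has law within $2^{-\tau/B}\le N^{-3}$ of $\lambda_u$ in total variation. All records can therefore be coupled with independent exact draws, with failure probability at most $m|G|N^{-3}=o(1/N)$. We work with the exact draws.

Let $D_u(s)=\max\{d_u(s),1/n\}$. Each of the functions $c$, $f_{vv'}$ and $-\log D_u$ has range of length at most $L$. By Hoeffding's inequality, its empirical mean is within $\delta$ of its expectation except with probability $2e^{-2m\delta^2/L^2}\le2e^{-2L^2}$. By Bernstein's inequality, for every $s$,

$$\Pr\big(|\hat d_u(s)-d_u(s)|>\delta D_u(s)\big)\le2e^{-m\delta^2D_u(s)/3}\le2e^{-L^4/3}.$$

A union bound over all these events gives failure probability $o(1/N)$.

Outside these events, the first two bounds in (8) hold. Also, $\log\max\{\hat d_u(s),1/n\}$ is within $2\delta$ of $\log D_u(s)$ for every $s$. Thus $H_n(\hat d_u)$ is within $2\delta$ of the empirical mean of $-\log D_u$, which is within $\delta$ of $H_n(d_u)$. ∎

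**Theorem 1.** For every $k$ and $B$ there are constants $C,N_0$ such that the following holds for all $N\ge N_0$, $\kappa\ge0$ and $n\in[1,N]$. Under Assumptions 1 and 2, Algorithm 1 uses at most $CnL^{2k+9}$ transitions of one trajectory and, with probability at least $1-1/N$,

$$\frac{\rho^*}{\rho(\hat\theta)}\ge\varphi_k(r)-\frac6{\sqrt L},\qquad r=\frac{\kappa+\log n}{\kappa+L}.$$

Under Assumption 1 alone, a maximizer of $\hat g/\hat J$ over $G$ satisfies the same statement with $r$ in place of $\varphi_k(r)$.

*Proof.* We show that the true denominator belongs to $\mathcal P$. We then apply Lemma 5 in perspective coordinates to find one policy that is good for every member of $\mathcal P$. The number of transitions is $m(\tau+1)|G|=O(nL^{2k+9})$. Assume (8) from now on.

*The true denominator is feasible.* Put $g^*(u)=\kappa+H(d_u)$. It satisfies (5) by Assumption 1. It satisfies (6) by Lemma 3 and (8), because $(B+\log L)/L+3B\delta\le\gamma$ for large $N$.

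For (7), let $w\in W_u$ and $\bar\lambda=\sum_vw_v\lambda_v$. By (8), $\|\Phi(\lambda_u)-\Phi(\bar\lambda)\|_\infty\le6\delta$. Assumption 2 places $\bar\lambda$ in $\lambda(\Theta)$, so Lemma 2 gives $\|\lambda_u-\bar\lambda\|_1\le32B\delta$. By (2), concavity of entropy and $g^*\ge1/B$,

$$g^*(u)\ge\sum_vw_vg^*(v)-O(1/L)\ge(1-\gamma)\sum_vw_vg^*(v).$$

Hence $g^*\in\mathcal P$.

*One policy is good for every candidate.* For $g\in\mathcal P$, write $q_g(v)=g(v)/J(v)$. Set $r'=\max\{r-2\gamma,0\}$. By (6), any $g,g'\in\mathcal P$ satisfy $g'\ge\frac{r-\gamma}{1+\gamma}g$, and hence $q_{g'}\ge r'q_g$.

Define $y_v=\lambda_v/J(v)$. By Lemma 1, these points lie in a linear space of dimension at most $k+1$. They also satisfy $\langle c,y_v\rangle=1$, so they lie in an affine space of dimension at most $k$. Apply Lemma 5 to $\{q_g:g\in\mathcal P\}$ with parameter $r'$, and let $y$ be the resulting point.

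For any representation $y=\sum_v\omega_vy_v$ with $\omega\in\mathcal D(G)$, the weights

$$w_v=\frac{\omega_v}{J(v)\|y\|_1}$$

sum to one and satisfy $\sum_vw_v\lambda_v=y/\|y\|_1$. By Assumption 2, we can fix $\theta$ with $\lambda_\theta=y/\|y\|_1$. Then $J(\theta)=1/\|y\|_1$. Let $u=[\theta]$, which does not depend on the representation. By (1) and (8), every such $w$ satisfies

$$\Big\|\hat\Phi_u-\sum_vw_v\hat\Phi_v\Big\|_\infty\le\delta+2\delta+\delta,$$

so $w\in W_u$.

Now fix $g\in\mathcal P$, and take the representation that Lemma 5 provides for $q_g$. Constraint (7) gives

$$g(u)\ge(1-\gamma)J(\theta)\sum_v\omega_vq_g(v)\ge(1-\gamma)J(\theta)\,\varphi_k(r')\max q_g .$$

Since $J(u)\le(1+B\delta)J(\theta)$, we conclude that

$$q_g(u)\ge(1-2\gamma)\,\varphi_k(r')\max q_g\qquad\text{for all }g\in\mathcal P. \tag{9}$$

*The output is nearly as good.* Passing from $J$ to $\hat J$, or back, multiplies each ratio in Step 5 by at least $1-2\delta$. By (9), the choice of $\hat\theta$, and $g^*\in\mathcal P$,

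$$\frac1{\rho(\hat\theta)}=q_{g^*}(\hat\theta)\ge(1-3\gamma)\,\varphi_k(r')\max q_{g^*}.$$

Applying (1) and (2) at an optimal parameter gives $\max q_{g^*}\ge(1-\gamma)/\rho^*$. Finally, $\varphi_k(r')\ge\varphi_k(r)-2\gamma$. These inequalities prove the first claim.

The proof that $g^*$ satisfies (6) did not use Assumption 2. A maximizer of $\hat g/\hat J$ therefore has $\rho^*/\rho\ge r'(1-2\delta)(1-\gamma)\ge r-6\gamma$, which proves the second claim. ∎

Taking $n=1$ gives every factor above $k+1$ with $O(L^{2k+9})$ samples. In this case $H_n=0$, so the algorithm makes no attempt to estimate entropy.

### 6.2 Lower Bound with a Generative Model

The following construction hides one high-entropy region among several that look alike.

**Example 1.** Fix $h\in[1/B,1/2]$, a small $\eta>0$, and an integer $K\ge2$. The states are a hub $o$ and disjoint blocks $\mathcal S_0,\dots,\mathcal S_{K-1}$ whose sizes differ by at most one. Block $i$ carries a distribution $\mu_i$ with full support. The actions are $0,\dots,K-1$, and every cost is $1$.

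Every transition goes to the hub with probability $h$. With the remaining probability:

- from the hub under action $a$, the next state is drawn from $\mu_a$;
- from block $i$ under any action, the next state is drawn from $\mu_i$.

Policies act uniformly away from the hub and use a distribution $z(\theta)$ at the hub. The stationary distribution gives mass $h$ to the hub and mass $(1-h)z_i\mu_i(s)$ to $s\in\mathcal S_i$. Therefore

$$H(d_\theta)=H(h,1-h)+(1-h)\Big(H(z)+\sum_iz_iH(\mu_i)\Big). \tag{10}$$

We use two policy classes.

*The simplex class* has $K=k+1$ and

$$\Theta=\Big\{\theta\in\mathbb R^k:\theta_i\ge\eta,\ \sum_i\theta_i\le1-\eta\Big\},\qquad z(\theta)=\Big(1-\sum_i\theta_i,\ \theta_1,\dots,\theta_k\Big).$$

*The path class* has $K=3$, takes $\Theta$ to be the unit ball, and sets

$$z_0=\eta+(1-3\eta)\min\{\theta_1,0\}^2,\qquad z_1=\eta+(1-3\eta)\max\{\theta_1,0\}^2,\qquad z_2=1-z_0-z_1 .$$

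Their policy Lipschitz constants are at most $2\sqrt k$ and $4$, respectively. All the chains are ergodic, and each step contracts $\ell_1$ distance by $1-h$, with $(1-h)^B\le1/2$. Also, $H(d_\theta)\ge H(h,1-h)\ge h$. Both classes thus satisfy Assumption 1 when $B\ge\max\{4,2\sqrt k\}$. In the simplex class $\lambda_\theta$ is affine in $\theta$, so Assumption 2 holds as well.

**Theorem 2.** Fix $k\ge1$, $B\ge\max\{4,2\sqrt k\}$, $x\in(0,1)$ and $\xi>0$. For $\kappa\ge0$, put

$$r_B=\frac{\kappa+(1-1/B)xL}{\kappa+(1-1/B)L}.$$

For all sufficiently large $N$, every $\kappa\ge0$, and every learner making at most $N^x$ generative-model queries, the following hold.

1. Some instance satisfying Assumptions 1 and 2 has
$$\Pr\Big(\frac{\rho^*}{\rho(\hat\theta)}\le\varphi_k(r_B)+\xi\Big)\ge\frac1{k+1}-\xi .$$
Some such instance also has $\mathbb E[\rho^*/\rho(\hat\theta)]\le\varphi_k(r_B)+\xi$.
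2. Some instance satisfying Assumption 1 has
$$\Pr\Big(\frac{\rho^*}{\rho(\hat\theta)}\le r_B+\xi\Big)\ge\frac12-\xi .$$

*Proof.* We find a block that the learner neglects when all blocks have low entropy. We then give that block high entropy, which the learner cannot detect.

Use Example 1 with $h=1/B$ and $\eta=1/L$. Fix a small $\varepsilon>0$. Under the law $\mathbb Q$, draw all block distributions independently as copies of $\mu_{\rm lo}$ from Lemma 4. Under $\mathbb Q_i$, draw the distribution of block $i$ as $\mu_{\rm hi}$ instead.

All answers to the learner's queries can be simulated from independent randomness and $\lceil N^x\rceil$ draws from each block. By Lemma 4, the laws of $\hat\theta$ under $\mathbb Q$ and $\mathbb Q_i$ are within $o(1)$ in total variation. This remains true after conditioning $\mathbb Q_i$ on the event $E_i$ that all blocks satisfy their entropy bounds in Lemma 4.

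Let $D=\kappa+(1-h)L$, so $D\ge L/2$. On $E_i$, equation (10) and $H(\mu_i)\le L$ give, for every $\theta$,

$$\kappa+H(d_\theta)\le D\big(r_B+(1-r_B)z_i(\theta)+2\varepsilon+o(1)\big).$$

In the simplex class for any $i$, and in the path class for $i\in\{0,1\}$, some policy has $z_i\ge1-K\eta$. Its denominator is at least $D(1-\varepsilon-o(1))$. Choosing $\varepsilon$ small enough in terms of $\xi$ and $x$, we obtain on $E_i$

$$\frac{\rho^*}{\rho(\theta)}\le r_B+(1-r_B)z_i(\theta)+\frac\xi2\qquad\text{for all }\theta. \tag{11}$$

In the simplex class, every output has a coordinate $z_i\le1/(k+1)$. Hence some fixed $i$ satisfies

$$\mathbb Q\Big(z_i(\hat\theta)\le\frac1{k+1}\Big)\ge\frac1{k+1}.$$

Under $\mathbb Q_i(\cdot\mid E_i)$ this probability drops by at most $o(1)$. Combining it with (11) and averaging over the block distributions produces a fixed instance with the first property. For the expectation bound, choose instead an $i$ with $\mathbb E_{\mathbb Q}z_i(\hat\theta)\le1/(k+1)$ and argue in the same way.

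In the path class, every output has $z_0=\eta$ or $z_1=\eta$. Choose $i\in\{0,1\}$ with $\mathbb Q(z_i(\hat\theta)=\eta)\ge1/2$. The same argument proves part 2. ∎

The difficulty of the instances in part 1 is entirely statistical.

**Proposition 1.** Fix $\kappa$. On the instances constructed for Theorem 2(1), the policies are smooth and ergodic, the occupancy map is affine with a $B$-Lipschitz inverse, and $\nabla\rho$ is Lipschitz. They therefore satisfy the assumptions of the convergence rate in [1]. Projected gradient descent with exact gradients and a suitable constant step satisfies

$$\rho(\theta^{(j)})\le(1+C/j)\rho^*\qquad(j\ge1),$$

where $C$ depends only on $k,B,x,\kappa$.

*Proof.* The inverse is $B$-Lipschitz because $\lambda_\theta(o,i)=\theta_i/B$ for $1\le i\le k$. Let $g(\theta)=\kappa+H(d_\theta)$. By (10), $g$ is concave and positive, so $\rho=1/g$ is convex.

Every block has entropy between $xL/2$ and $L$, and every $z_i\ge1/L$. Thus $g$ is of order $L$, while $\|\nabla g\|$ and $\|\nabla^2g\|$ are $O(L)$. It follows that

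$$\|\nabla^2\rho\|\le\frac{2\|\nabla g\|^2}{g^3}+\frac{\|\nabla^2g\|}{g^2}\le\beta,\qquad\beta=O(1/L).$$

For a convex $\beta$-smooth function, projected gradient descent with step $1/\beta$ satisfies [18, Theorem 3.7]

$$\rho(\theta^{(j)})-\rho^*\le\frac{3\beta\operatorname{diam}(\Theta)^2+\rho(\theta^{(1)})-\rho^*}{j}.$$

The numerator is $O(1/L)=O(\rho^*)$. ∎

### 6.3 The Exact Trade-off

**Theorem 3.** Fix $k\ge1$, $B\ge\max\{4,2\sqrt k\}$, $\kappa\ge0$ and $x\in(0,1)$. In either access model, the infimum of the factors attainable at exponent $x$ is

$$\frac{k+1}{1+kx}\quad\text{under Assumptions 1 and 2},\qquad\qquad\frac1x\quad\text{under Assumption 1 alone}.$$

*Proof.* Apply Theorem 1 with $n=N^x/(CL^{2k+9})$. Then $r\to x$, so every factor above the stated value is attainable from one trajectory.

In Theorem 2, $r_B\to x$. Every factor below the stated value therefore fails with probability bounded away from zero, even with a generative model. Since a generative model can simulate a trajectory, both conclusions hold in both models. ∎

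**Remark 2.** Theorems 1 and 2 are uniform in $\kappa$, so they also show how much this regularizer can help. Any $\kappa=o(\log N)$ leaves the factors in Theorem 3 unchanged. For general $\kappa$, let $r_x=(\kappa+xL)/(\kappa+L)$. Then $r_x\le r_B\le r_x+1/B$. Under both assumptions, the best fraction $\rho^*/\rho(\hat\theta)$ that can be guaranteed is thus $\varphi_k(r_x)$, up to an additive $1/B+o(1)$.

### 6.4 Known Dynamics

When the transition table is available, the concave program of [1] minimizes the OIR over all policies. A large environment is more likely to be described by a simulator. We show that possessing the simulator's code need not remove the barrier at $k+1$.

**Assumption 3.** For every $\varepsilon>0$ there are two randomized polynomial-time procedures that, on input $1^b$, output circuits $F:\{0,1\}^b\to\{0,1\}^{b'}$, with a common polynomially bounded output length $b'$. Except with negligible probability, the first outputs an injective circuit and the second outputs a circuit taking at most $2^{\varepsilon b}$ values. The two distributions of circuits are computationally indistinguishable.

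Peikert and Waters [15] construct such lossy functions under the decisional Diffie–Hellman assumption.

**Theorem 4.** Let Assumption 3 hold. Fix $k\ge1$, $B\ge\max\{4,2\sqrt k\}$, $\kappa\ge0$ and $1\le\alpha<k+1$. No randomized polynomial-time algorithm, given the policy class, the costs and a circuit sampling the transitions, achieves $\rho(\hat\theta)\le\alpha\rho^*$ with probability at least $1-\frac1{2(k+1)}$ on every instance satisfying Assumptions 1 and 2.

*Proof.* We repeat the argument of Theorem 2 with computational indistinguishability in place of statistical indistinguishability. Choose $\varepsilon>0$ with $\varepsilon+1/(k+1)<1/\alpha$.

Use the simplex class of Example 1, with $h=1/2$ and blocks that are copies of $\{0,1\}^{b'}$. Let $\eta\in[1/(2b'),1/b']$ be a power of two. Given circuits $F_0,\dots,F_k$, let $\mu_i$ output a uniform string with probability $\eta$, and otherwise output $F_i$ at a uniform input. The transitions can be sampled exactly by a polynomial-size circuit. An injective $F_i$ gives $H(\mu_i)=b\log2+O(1)$, and a lossy one gives $H(\mu_i)\le\varepsilon b\log2+O(1)$.

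Suppose that the algorithm exists, and run it with all circuits drawn independently in lossy mode. For some fixed $i$ and infinitely many $b$, its output has $z_i\le1/(k+1)$ with probability at least $1/(k+1)$. Drawing $F_i$ in injective mode instead changes this probability negligibly, since otherwise the algorithm would distinguish the two modes.

When $F_i$ is injective, the other circuits are lossy, and $z_i\le1/(k+1)$, equation (10) gives

$$\frac{\rho^*}{\rho(\hat\theta)}\le\frac1{k+1}+\varepsilon+o(1)<\frac1\alpha .$$

The algorithm therefore fails on some instance with probability at least $1/(k+1)-o(1)$, a contradiction. ∎

On these instances, Theorem 1 with $n=1$ and Remark 1 give every factor above $k+1$ in polynomial time for large $b$. The constant in Theorem 4 is therefore sharp for them.

## 7 Conclusion

For regular policy classes with a fixed number of parameters, we have determined how well the OIR can be optimized with $N^x$ samples. The optimal factor is $(k+1)/(1+kx)$ when the occupancy set is convex and $1/x$ in general. In particular, the global optimality guarantees of [1] cannot be carried over to a budget of $N^x$ samples for any $x<1$, even with one parameter. Hidden quasiconcavity nevertheless yields a constant factor from polylogarithmically many samples, which is impossible without it.

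Two quantitative questions remain. Our algorithm pays a factor $(\log N)^{O(k)}$, and it would be useful to attain the same trade-off with polynomial dependence on $k$. When $\kappa$ is proportional to $\log N$, our bounds on $\rho^*/\rho(\hat\theta)$ differ by up to $1/B$, so the exact answer in that regime may depend on the regularity constants.

## References

[1] W. A. Suttle, A. Koppel, and J. Liu. Occupancy information ratio: Infinite-horizon, information-directed, parameterized policy search. arXiv:2201.08832, 2022.

[2] J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, and M. Wang. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*, 2020.

[3] I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.

[4] E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.

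[5] D. Tiapkin et al. Fast rates for maximum entropy exploration. *ICML*, 2023.

[6] A. Barakat, S. Chakraborty, P. Yu, P. Tokekar, and A. S. Bedi. On the global optimality of policy gradient methods in general utility reinforcement learning. *NeurIPS*, 2025.

[7] F. Wolf, I. Fatkhullin, and N. He. Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144, 2026.

[8] T. Batu, S. Dasgupta, R. Kumar, and R. Rubinfeld. The complexity of approximating the entropy. *SIAM Journal on Computing*, 35(1), 2005.

[9] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40(6), 2011.

[10] G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[11] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6), 2016.

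[12] L. Danzer, B. Grünbaum, and V. Klee. Helly's theorem and its relatives. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 1963.

[13] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2), 1985.

[14] S. Schaible. Fractional programming. I, duality. *Management Science*, 22(8), 1976.

[15] C. Peikert and B. Waters. Lossy trapdoor functions and their applications. *SIAM Journal on Computing*, 40(6), 2011.

[16] O. Goldreich and S. Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. *IEEE Conference on Computational Complexity*, 1999.

[17] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[18] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4), 2015.
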